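# THE LIMITS OF THE FACTOR 2 FOR A PACKING-COVERING PAIR OF PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovaleva and Spieksma studied a packing-covering pair whose constraints consist of an interval matrix and a partition. They proved that the two optima are within a factor of 2 when all weights, or all capacities, equal 1. We show that this does not extend to totally unimodular matrices. For 0-1 transposes of network matrices, with unit capacities, the best possible factor is exactly 3. An example with seven unit-weight items attains it, and a primal-dual algorithm matches it for arbitrary weights. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm approximates the weighted packing problem on these instances within a factor below $2.1$, or on interval instances within a factor below $1.1$. In contrast, the factor 2 survives when the partition is replaced by a second interval matrix, for unit weights, arbitrary capacities and no upper bounds on the multiplicities. This extends a theorem of Tardos to capacities.

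**Keywords:** Packing-covering, min-max results, total unimodularity, primal-dual, non-approximability.

**Mathematics Subject Classification.** 90C27, 05C70, 68Q17.

## 1. Introduction

We are given $n$ *items*, together with sets of items $C_1,\dots,C_t$, called *columns*, and sets of items $R_1,\dots,R_m$, called *rows*. Every item lies in at least one column. Except in Section 4, the rows partition the items, and $\mathrm{row}(i)$ is the index of the row containing $i$. Item $i$ has a *weight* $w_i$, column $j$ has a *capacity* $v_j$, and row $k$ has a capacity $u_k$. All data are nonnegative integers.

The **PACKING** problem asks for a heaviest multiset of items within the capacities:

$$\begin{array}{llll}
\text{Maximize} & \sum_i w_ix_i & & (1)\\
\text{subject to} & \sum_{i\in R_k}x_i\le u_k & k=1,\dots,m, & (2)\\
& \sum_{i\in C_j}x_i\le v_j & j=1,\dots,t, & (3)\\
& \mathbf x\in Z^n_+. & & (4)
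\end{array}$$

The **COVERING** problem asks for a cheapest multiset of rows and columns that covers each item $i$ at least $w_i$ times:

$$\begin{array}{llll}
\text{Minimize} & \sum_j v_jy_j+\sum_k u_kz_k & & (5)\\
\text{subject to} & \sum_{k:\,i\in R_k}z_k+\sum_{j:\,i\in C_j}y_j\ge w_i & i=1,\dots,n, & (6)\\
& \mathbf y\in Z_+^t,\ \mathbf z\in Z_+^m. & & (7)
\end{array}$$

We denote the optima by $OPT_{\rm pack}$ and $OPT_{\rm cover}$. The two LP-relaxations are dual to each other, and their common value $v_{\rm LP}$ lies between these optima.

In an *interval instance*, each item lies in consecutive columns $l_i,\dots,r_i$. For interval instances with unit weights or unit capacities, Kovaleva and Spieksma [14] proved that

$$OPT_{\rm cover}\le 2\cdot OPT_{\rm pack}, \tag{8}$$

and they gave polynomial-time algorithms that find solutions within this factor. Their model also has upper bounds $x_i\le p_i$, which we omit. When the rows have unit capacity, positive upper bounds change neither optimum.

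The constant in (8) is best possible [14], so the result can only be improved by enlarging the class of instances. A natural candidate is total unimodularity of the matrix of (3). Interval matrices have this property, and it makes the two optima equal when there are no rows. We show that it does not suffice.

In a *tree instance*, the items are the arcs of an oriented tree, and each column is the arc set of a directed path. The paths may be chosen arbitrarily. The matrix of (3) is then the transpose of a network matrix, and hence totally unimodular ([17], Chap. 19).

**Applications.** A tree instance describes the placement of facilities on the arcs of a network, with limits on the number of facilities along each route (the columns) and of each type (the rows). Interval instances in which any two intervals are nested or disjoint are tree instances. So is the selection of vertices of a bipartite graph, with one column for each edge: take a star in which the arcs for one side enter the center and the arcs for the other side leave it.

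**Previous and related results.** For unit weights and unit capacities, (8) appears in Spieksma [18], who also proved that the packing problem is MAX SNP-hard. The algorithm of [14] for arbitrary weights builds on [5, 6]. Such algorithms extend to graphs with a suitable elimination order [3], but their guarantee is unbounded on complete bipartite graphs. For interval instances, the packing problem with unit data has a $(1-1/e-\epsilon)$-approximation algorithm [8]. The covering problem with unit weights has an $e/(e-1)$-approximation algorithm [15], and a matching hardness result was obtained in [9].

Two well-known theorems give (8) in other settings, both for unit data. Aharoni's theorem [1] covers the totally unimodular case in which the items are the edges, and the columns the vertices, of a bipartite graph. The theorem of Tardos [19], reproved by Kaiser [13], covers rectangles in a grid. Weighted versions of the latter, with larger constants, are given in [2]. For rectangles with unit weights and arbitrary capacities, LP-rounding gives $OPT_{\rm cover}\le 2v_{\rm LP}$ [10].

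**Our results.**

- For tree instances with unit capacities and arbitrary weights, a polynomial-time algorithm finds a packing and a cover within a factor of 3 (Sect. 2).
- This factor cannot be lowered, even for unit weights, and even if $OPT_{\rm cover}$ is replaced by $v_{\rm LP}$ (Sect. 3).
- Inequality (8) holds for rectangles with unit weights and arbitrary row and column capacities (Sect. 4). This is an existence result.
- Unless $\mathcal P=\mathcal{NP}$, the weighted packing problem with unit capacities has no polynomial-time $\delta$-approximation algorithm for any $\delta>10/21$ on tree instances, or for any $\delta>10/11$ on interval instances (Sect. 5).

Since $10/21<1/2$, the last result shows that the packing guarantee of [14] cannot be extended to totally unimodular matrices by any polynomial-time method, unless $\mathcal P=\mathcal{NP}$. We do not determine the exact approximation threshold for tree instances, nor whether the factor 3 holds for every totally unimodular 0-1 matrix.

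## 2. A primal-dual approximation algorithm

In this section all capacities are 1. We prove one theorem that covers both interval and tree instances.

Two distinct items are *adjacent* if they share a column. A set of pairwise non-adjacent items is *stable*. We call the column system *perfect* if, for every $\mathbf c\in Z^n_+$, there is a $\mathbf y\in Z^t_+$ such that $\sum_{j:\,i\in C_j}y_j\ge c_i$ for all $i$, and $\sum_jy_j$ equals the maximum $\mathbf c$-weight of a stable set. A totally unimodular column system is perfect. In that case both $\mathbf y$ and the stable set can be computed in polynomial time [17].

Consider a rooted forest whose nodes are the items. Let $D_i$ be the set of proper descendants of $i$, and let $\bar D_i=D_i\cup\{i\}$. Two items are *incomparable* if neither is a descendant of the other. A *$d$-forest* is such a forest, together with a coloring of the items by $d$ colors, that has the following properties.

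- **(F1)** An item outside $\bar D_i$ that is adjacent to an item of $D_i$ is also adjacent to $i$.
- **(F2)** Incomparable items of the same color are not adjacent.

**Lemma 2.1.** *Every interval instance has a 1-forest, and every tree instance has a 2-forest.*

*Proof.* Number the intervals so that $r_1\le\dots\le r_n$, and make $i+1$ the parent of $i$. If $h<i<j$ and $h$ is adjacent to $j$, then $l_j\le r_h\le r_i\le r_j$. So $i$ and $j$ share column $r_i$, which gives (F1). No two items are incomparable, so (F2) holds.

In a tree instance, choose a root vertex. The parent of an arc is the next arc on the way to the root, if there is one. Color each arc according to whether it points towards the root or away from it. A path that contains an arc of $D_i$ and an arc outside $\bar D_i$ contains $i$, which gives (F1). A path through two incomparable arcs traverses one of them towards the root and the other away from it. If the path is directed, the two arcs therefore have different colors. This gives (F2). □

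Given a $d$-forest, number the items so that each item comes after its descendants. The algorithm follows the two-pass scheme of [6, 14]. It computes a reduced weight $c_i$ for each item. For a set $X$ of items whose reduced weights have been fixed, $\alpha(X)$ denotes the maximum $\mathbf c$-weight of a stable subset of $X$.

**Algorithm $ALG$.**

1. $\mathbf z\leftarrow\mathbf 0$.
2. {*forward pass*} For $i=1,\dots,n$:
$$c_i\leftarrow\max\{w_i-z_{\mathrm{row}(i)},0\},\qquad \Delta_i\leftarrow\alpha(\bar D_i)-\alpha(D_i),\qquad z_{\mathrm{row}(i)}\leftarrow z_{\mathrm{row}(i)}+\Delta_i .$$
3. Let $S$ be a stable set of maximum $\mathbf c$-weight $\alpha^*$. Let $\mathbf y\in Z_+^t$ cover $\mathbf c$ with $\sum_jy_j=\alpha^*$.
4. {*backward pass*} For $i=n,\dots,1$: if $i\in S$, and either $\Delta_i=0$ or $S$ contains an item $h>i$ of the same row, replace $S\cap\bar D_i$ by a stable subset of $D_i$ of $\mathbf c$-weight $\alpha(D_i)$.
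5. Output $S$ and $(\mathbf y,\mathbf z)$.

**Theorem 2.2** (*Min-max result for unit capacities*)**.** *If all capacities are 1, and the column system is perfect and has a $d$-forest, then*

$$OPT_{\rm cover}\le(d+1)\cdot OPT_{\rm pack}.$$

*Proof.* We show that both outputs of $ALG$ are feasible, and then compare each of their values with $\alpha^*$. Note that $0\le\Delta_i\le c_i$.

*Feasibility.* When $c_i$ is fixed, we have $c_i+z_{\mathrm{row}(i)}\ge w_i$. Since $\mathbf z$ never decreases and $\mathbf y$ covers $\mathbf c$, constraints (6) hold.

Suppose a replacement is made at $i$. Before it, $i$ belongs to the stable set $S$. By (F1), no item of $S\setminus\bar D_i$ is adjacent to an item of $D_i$. So $S$ remains stable. The replacement changes only items with index at most $i$. Hence the membership of an item is final once the backward pass has processed it, and the final set $S$ has at most one item in each row.

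*The packing.* A replacement at $i$ lowers $c(S)$ by at most $\alpha(\bar D_i)-\alpha(D_i)=\Delta_i$. If $\Delta_i>0$, it is made only when the final set $S$ contains an item $h>i$ in the row of $i$.

Every item $h$ of the final set has $\Delta_h>0$, so $c_h>0$ and

$$w_h=c_h+\sum_{i<h:\ \mathrm{row}(i)=\mathrm{row}(h)}\Delta_i .$$

Summed over $h\in S$, the last terms pay for all the replacements. Therefore

$$w(S)\ge\alpha^*. \tag{9}$$

*The cover.* Let $i$ and $j$ be incomparable items of the same color. Then no $a\in\bar D_i$ is adjacent to any $b\in\bar D_j$. Otherwise $b$ would be adjacent to $i$ by (F1), and then $i$ would be adjacent to $j$ by (F1), contrary to (F2).

Fix a color, and let $\Delta(X)$ be the sum of $\Delta_h$ over the items $h\in X$ of this color. We show by induction that $\alpha(\bar D_i)\ge\Delta(\bar D_i)$ for every item $i$ of this color. Let $i_1,\dots,i_s$ be the topmost items of this color in $D_i$. By the preceding paragraph, a union of stable subsets of $\bar D_{i_1},\dots,\bar D_{i_s}$ is stable. Hence

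$$\alpha(\bar D_i)=\Delta_i+\alpha(D_i)\ \ge\ \Delta_i+\sum_{a=1}^s\alpha(\bar D_{i_a})\ \ge\ \Delta(\bar D_i).$$

The same argument, applied to the topmost items of this color in the whole forest, shows that the sum of all $\Delta_h$ of this color is at most $\alpha^*$. There are $d$ colors, so by (9),

$$\sum_jy_j+\sum_kz_k=\alpha^*+\sum_i\Delta_i\le(d+1)\alpha^*\le(d+1)\,w(S).\qquad\square$$

For $d=1$ this recovers Theorem 2.2 of [14]. On a tree instance, $ALG$ solves $O(n)$ integer programs with totally unimodular matrices, so we obtain the following.

**Corollary 2.3.** *For tree instances with unit capacities, $OPT_{\rm cover}\le3\cdot OPT_{\rm pack}$, and $ALG$ is a polynomial-time $1/3$-approximation algorithm for the packing problem.*

## 3. Tightness

In the following example all weights and capacities are 1.

**Example 1.** Let $q\ge d+1$. The items are $b$ and $a_{hj}$, for $1\le h\le d$ and $1\le j\le q$. The rows are $\{b\}$ and $R_h=\{a_{h1},\dots,a_{hq}\}$ for $h=1,\dots,d$. The columns are all the sets consisting of $b$ and one item from each $R_h$.

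For $d=2$ this is a tree instance. The arcs $a_{1j}$ enter the tail of $b$, and the arcs $a_{2j}$ leave its head.

```
o --a11--\                /--a21--> o
o --a12---> o ---b---> o ----a22--> o
o --a13--/                \--a23--> o
```

FIGURE 1. Example 1 for $d=2$ and $q=3$. The columns are the nine directed paths with three arcs.

**Theorem 3.1.** *The column system of Example 1 is perfect and has a $d$-forest, and*

$$OPT_{\rm pack}=1,\qquad OPT_{\rm cover}=d+1,\qquad v_{\rm LP}\ge d+1-d/q .$$

*Proof.* Make $b$ the parent of all other items, give $a_{hj}$ color $h$, and give $b$ any color. This is a $d$-forest.

The maximal stable sets are the rows, so the maximum $\mathbf c$-weight of a stable set is $\alpha^*=\max\{c_b,c(R_1),\dots,c(R_d)\}$. For each $h$, write a list of $\alpha^*$ items of $R_h$ in which every item $i\in R_h$ occurs at least $c_i$ times. The $s$-th entries of these lists, together with $b$, form a column. The resulting $\alpha^*$ columns cover $\mathbf c$. So the system is perfect.

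Any two items share a row or a column, whence $OPT_{\rm pack}=1$. A cover that omits a row $R_h$ needs $q\ge d+1$ columns. A cover that uses all of $R_1,\dots,R_d$ needs one more set for $b$. So the $d+1$ rows form an optimal cover. Finally, assigning $1/q$ to each $a_{hj}$ and $1-d/q$ to $b$ satisfies (2) and (3). □

**Corollary 3.2.** *Over tree instances with unit capacities, the maximum of $OPT_{\rm cover}/OPT_{\rm pack}$ and the supremum of $v_{\rm LP}/OPT_{\rm pack}$ both equal 3. Over all perfect column systems, both ratios are unbounded.*

## 4. A min-max result for rectangles with capacities

We now keep the interval structure of the columns and relax the rows. In a *rectangle instance*, item $i$ lies in consecutive columns $l_i,\dots,r_i$ and in a nonempty set of consecutive rows.

The proof below follows Kaiser's method [13] of moving points until the gaps between them carry equal mass. In his proof a single point stabs an interval. Here a column of capacity $v_j$ is paid for by $v_j$ points, which need not lie on that column.

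**Theorem 4.1** (*Min-max result for unit weights*)**.** *Every rectangle instance with unit weights has a cover in which the columns have total capacity at most $OPT_{\rm pack}$, and so do the rows. In particular, (8) holds.*

*Proof.* Put all rows and columns of capacity 0 in the cover and delete their items. This does not change $B=OPT_{\rm pack}$.

A *configuration* consists of $B$ real points $0\le\xi_1\le\dots\le\xi_B\le t+1$ on the column axis, and likewise $B$ points in $[0,m+1]$ on the row axis. Put $\xi_0=0$ and $\xi_{B+1}=t+1$. The *gaps* on the column axis are $[\xi_g,\xi_{g+1}]$ for $g=0,\dots,B$, and similarly on the row axis. The normalized gap lengths identify the set of configurations with a product $\Pi$ of two $B$-dimensional simplices.

Item $i$ is *column-blocked* if there is a column $j\in\{l_i,\dots,r_i\}$ such that the window $[j-\frac13,\,r_i+\frac13]$ contains at least $v_j$ of the points $\xi_1,\dots,\xi_B$, counted with multiplicity. *Row-blocked* is defined in the same way. An item is *blocked* if it is one or the other.

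*A configuration that blocks every item yields the required cover.* For each column-blocked item $i$, fix a column $j_i$ as in the definition. Repeat the following step. Among the remaining column-blocked items, take an item $i$ with the largest $j_i$, select column $j_i$, and remove every item $h$ with $r_h\ge j_i$.

Each removed item lies in the selected column, since $l_h\le j_h\le j_i\le r_h$. Each remaining item has $r_h<j_i$, so its window is disjoint from that of $i$. The selected columns therefore have disjoint windows, and their total capacity is at most $B$. Treat the row-blocked items in the same way.

*Some configuration blocks every item.* Suppose not. The configurations that block $i$ form a closed set. Hence there is a continuous function $\phi_i\ge0$ on $\Pi$ that is positive exactly where $i$ is not blocked. By our assumption we can normalize these functions so that $\sum_i\phi_i=1$.

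Let $\lambda_{ig}$ be the fraction of the segment $[r_i-\frac13,r_i+\frac13]$ that lies in column gap $g$. Define $\mu_{ih}$ in the same way from the last row of $i$ and row gap $h$. Put

$$P_g=\sum_i\phi_i\lambda_{ig},\qquad Q_h=\sum_i\phi_i\mu_{ih}.$$

Then $(P,Q)$ is a continuous map from $\Pi$ to itself. A gap of length zero receives mass zero, so each face of $\Pi$ is mapped into itself. On the boundary of $\Pi$ the map is therefore homotopic to the identity along straight lines. It follows that the map has degree 1 and is onto.

Fix a configuration with $P_g=Q_h=1/(B+1)$ for all $g$ and $h$. The matrix with entries $(B+1)\sum_i\phi_i\lambda_{ig}\mu_{ih}$ is doubly stochastic, so it is positive along some permutation $\pi$. For each $g$ we can thus choose an unblocked item $i(g)$ with

$$\lambda_{i(g),g}>0\qquad\text{and}\qquad\mu_{i(g),\pi(g)}>0 .$$

We claim that the multiset $i(0),\dots,i(B)$ is a packing. Suppose that $i(g)\in C_j$ for more than $v_j$ indices $g$. Let $f$ and $f'$ be the smallest and the largest of these indices, so that $f'-f\ge v_j\ge 1$. Since $\lambda_{i(f),f}$ and $\lambda_{i(f'),f'}$ are positive,

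$$j-\tfrac13\ \le\ r_{i(f)}-\tfrac13\ <\ \xi_{f+1}\le\dots\le\xi_{f'}\ <\ r_{i(f')}+\tfrac13 .$$

These $f'-f$ points block $i(f')$, which is impossible. The same argument applies to the rows, because $\pi$ is a permutation. We have found a packing of size $B+1$, a contradiction. □

For unit capacities this is the theorem of Tardos. For rectangles that occupy one row each, it gives the inequality of Theorem 2.5 of [14] in the absence of upper bounds. Example 1 with $d=1$ shows that it is tight. The proof does not give a polynomial-time algorithm.

## 5. A non-approximability result

Example 1 only limits algorithms that compare their packing with a cover or with the LP-relaxation. In this section we rule out the ratio $1/2$ on tree instances for all polynomial-time algorithms, unless $\mathcal P=\mathcal{NP}$. All capacities are 1, and $0<\epsilon<1/2$ is fixed.

We use two known polynomial-time reductions from a Boolean formula $\varphi$.

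**(A)** (Håstad [11].) One can construct $M$ linear equations modulo 2, each on three distinct variables, with the following property. If $\varphi$ is satisfiable, some assignment satisfies at least $(1-\epsilon)M$ equations. Otherwise no assignment satisfies more than $(\frac12+\epsilon)M$.

**(B)** (Label cover [4, 16].) For every fixed $\gamma>0$ there is a finite alphabet $\Sigma$ for which one can construct a bipartite graph with edge set $E$, and for each edge a nonempty set of *allowed* pairs of labels for its ends. If $\varphi$ is satisfiable, some labeling of the vertices by $\Sigma$ gives every edge an allowed pair. Otherwise no labeling does so for more than $\gamma|E|$ edges.

The first lemma adapts to intervals the gadget that Chakrabarty and Goel [7] used for the generalized assignment problem.

**Lemma 5.1.** *From $\varphi$ one can construct in polynomial time an interval instance $J$ such that $OPT_{\rm pack}(J)\ge(11-2\epsilon)M$ if $\varphi$ is satisfiable, and $OPT_{\rm pack}(J)\le(10+2\epsilon)M$ otherwise.*

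*Proof.* Take the equations of (A). Write each as four clauses of three literals, one clause excluding each violating assignment of its variables. An assignment satisfies all four clauses if it satisfies the equation, and exactly three otherwise.

For each variable, create a row with two *long* intervals, one for each of its literals. Their weight is the number of equations containing the variable. For each clause, create a row with three *short* intervals of weight 2, one for each of its literals. Each short interval occupies a column of its own. The columns belonging to one literal are consecutive, and the long interval of that literal occupies exactly these columns.

Given an assignment that satisfies $s$ equations, select the long intervals of the false literals. For each satisfied clause, select the short interval of one true literal. This is a packing of weight $3M+2(3M+s)=9M+2s$, which proves the first claim.

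Conversely, consider any packing. Call a variable *free* if neither of its long intervals is selected. Set every other variable so that its selected literal is false. Let $f$ be the number of equations that contain a free variable, and let $s$ be the number of other equations that are satisfied. The selected long intervals weigh at most $3M-f$, and the selected short ones at most $2(3M+s+f)$. The total is at most $9M+2(s+f/2)$.

Setting the free variables at random satisfies $s+f/2$ equations in expectation. If $\varphi$ is unsatisfiable, this is at most $(\frac12+\epsilon)M$, which proves the second claim. □

The second lemma combines the standard list-decoding argument for label cover with two product constructions.

**Lemma 5.2.** *From $\varphi$ one can construct in polynomial time a set $\Omega$ and families $\mathcal F_1,\dots,\mathcal F_N$ of nonempty subsets of $\Omega$ with the following properties.*

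- *If $\varphi$ is satisfiable, one can choose a set from every family so that the union has at most $\epsilon|\Omega|$ elements.*
- *Otherwise, whenever a set is chosen from each of at least $\epsilon N$ families, the union has at least $(1-\epsilon)|\Omega|$ elements.*

*Proof.* Let $K=\lceil(2/\epsilon)\ln(1/\epsilon)\rceil$, and apply (B) with $\gamma=1/(300K^2)$. By adding unused labels we may assume $|\Sigma|\ge1/\epsilon$. Put $T=\lfloor\epsilon|\Sigma|\rfloor$, so that $T\ge\epsilon|\Sigma|/2$, and fix an integer $s$ with $2^{-s}<\epsilon$.

Let $\Omega_0$ be the set of triples $(e,a,\sigma)$, where $e\in E$, $a$ is an end of $e$, and $\sigma\in\Sigma$. Let $\Omega=\Omega_0^T$. An assignment $L$ of a list $L(a)\subseteq\Sigma$ to each vertex $a$ *marks* the triples with $\sigma\in L(a)$. Let $\rho(L)$ be the fraction of triples that are marked, and let $\Omega(L)$ be the set of $T$-tuples with a marked coordinate. Then

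$$|\Omega(L)|=\bigl(1-(1-\rho(L))^T\bigr)|\Omega|,\qquad \Omega(L\cup L')=\Omega(L)\cup\Omega(L'). \tag{10}$$

There is one family for each $s$-tuple of edges, so $N=|E|^s$. It consists of the sets $\Omega(L)$, where $L$ is obtained by choosing an allowed pair for each of the $s$ edges and putting the chosen labels in the lists of their ends. Since $s$, $T$ and $|\Sigma|$ are constants, the construction takes polynomial time.

If $\varphi$ is satisfiable, choose all pairs according to a labeling that is allowed on every edge. Each list then has at most one label, so $\rho\le1/|\Sigma|$. By (10), the union has at most $T|\Omega|/|\Sigma|\le\epsilon|\Omega|$ elements.

Now let $\varphi$ be unsatisfiable, and choose sets from at least $\epsilon N$ families. Their union is $\Omega(L)$, where $L$ is the union of their list assignments. If a fraction $\beta$ of the edges occurs in the corresponding $s$-tuples, then $\beta^s\ge\epsilon$, so $\beta>1/2$. Each of these edges has an allowed pair in the lists of its ends.

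Suppose that $\rho(L)<K/|\Sigma|$. Then the average of $|L(a)|+|L(b)|$ over the edges $ab$ is less than $2K$, so this sum exceeds $8K$ on fewer than a quarter of the edges. Hence more than a quarter of the edges have an allowed pair in two lists of size at most $8K$. Choosing a random label from each nonempty list gives an allowed pair to at least $|E|/(256K^2)>\gamma|E|$ edges in expectation. This contradicts (B).

Thus $\rho(L)\ge K/|\Sigma|$, and $(1-\rho(L))^T\le e^{-K\epsilon/2}\le\epsilon$. Now apply (10). □

**Theorem 5.3.** *Unless $\mathcal P=\mathcal{NP}$, the weighted packing problem on tree instances with unit capacities has no polynomial-time $\delta$-approximation algorithm for any $\delta>10/21$.*

*Proof.* Apply both lemmas to the same formula $\varphi$. We build an oriented tree with a central vertex $o$.

For every $\omega\in\Omega$, take a copy $J_\omega$ of $J$, with its own rows and with all weights multiplied by $N$. Each long interval becomes an arc from a new vertex to $o$. Each short interval becomes an arc from a new leaf to the tail of the arc of its long interval. The columns of $J_\omega$ are then directed paths with two arcs that end in $o$. Every item of $J_\omega$ lies on one of them.

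For every $k$ and every $F\in\mathcal F_k$, add an arc from $o$ to a new leaf, of weight $10M|\Omega|$. We call these arcs *selectors*. The selectors of $\mathcal F_k$ form a row. For every $\omega\in F$ and every column of $J_\omega$, add as a further column the directed path obtained by appending the selector of $F$.

This is a tree instance. A packing consists of at most one selector from each family, together with a packing of $J_\omega$ for each $\omega$ outside the union of the selected sets. Put $U=NM|\Omega|$.

If $\varphi$ is satisfiable, the two lemmas give a packing of weight at least

$$10U+(1-\epsilon)(11-2\epsilon)U\ \ge\ (21-13\epsilon)U .$$

Suppose that $\varphi$ is unsatisfiable. A packing with fewer than $\epsilon N$ selectors has weight at most $10\epsilon U+(10+2\epsilon)U$. A packing with at least $\epsilon N$ selectors uses at most $\epsilon|\Omega|$ copies of $J$, so its weight is at most $10U+\epsilon(10+2\epsilon)U$. In both cases the weight is at most $(10+12\epsilon)U$.

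Given $\delta>10/21$, choose $\epsilon$ so that $\delta(21-13\epsilon)>10+12\epsilon$. A $\delta$-approximation algorithm then decides whether $\varphi$ is satisfiable, which is NP-hard [12]. □

Lemma 5.1 by itself gives an explicit bound for the packing problem of [14].

**Corollary 5.4.** *Unless $\mathcal P=\mathcal{NP}$, the weighted packing problem on interval instances with unit capacities has no polynomial-time $\delta$-approximation algorithm for any $\delta>10/11$. This holds even if any two intervals are nested or disjoint and each row has at most three intervals.*
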